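# SECOND-ORDER UNIFORM MODERATE DEVIATIONS OF QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the distributions whose density satisfies a scale-free Lipschitz bound, with known constants, near the $p$-th quantile. For moderate deviations of size $b_n/\sqrt n$, we determine all continuous second-order terms that the uniform tail bounds of an estimator can have, both when $b_n/n^{1/6}\to0$ and when $b_n/n^{1/6}\to\infty$. The two answers are different. We also prove that the sample quantile is second-order inadmissible if and only if $b_n/n^{1/6}\to\infty$. At all such speeds, a single max–min of trimmed means gives the largest improvement that is possible without a loss at some level.

*2020 Mathematics Subject Classification.* 62G30, 60F10, 62C15.

*Key words and phrases.* sample quantile, trimmed mean, uniform moderate deviation, second-order admissibility.

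## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. Fix $p\in(0,1)$ and put $q=1-p$, $\sigma^2=pq$. The usual estimator of the $p$-th quantile $\xi_p$ is
$$\hat\xi_{pn}=X_{(k)},\qquad k=\lceil np\rceil .$$
Throughout, $b_n\to\infty$ and $b_n/\sqrt n\to0$. We write $\bar\Phi$ for the standard normal tail, and
$$h=b_n/\sqrt n,\qquad \tau=nh^3=b_n^3/\sqrt n .$$

Xu and Miao [13] studied the moderate deviations of $f(\xi_p)(\hat\xi_{pn}-\xi_p)$ uniformly over families in which $|F''|/f(\xi_p)^2$ is bounded near $\xi_p$. We use the following location and scale invariant form of their condition. Fix $M>0$ and $0<\gamma<\min(p,q)$. Let $\mathscr F_p$ consist of all $F$ with $f(\xi_p)=F'(\xi_p)>0$ which are differentiable on the interval $|x-\xi_p|\le\gamma/f(\xi_p)$ and satisfy there
$$|f(x)-f(y)|\le Mf(\xi_p)^2|x-y|. \tag{1.1}$$
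For an estimator $T$ and a level $r>0$, define
$$P_F^\pm(T,r)=P_F\Big(\pm\frac{\sqrt n f(\xi_p)}{b_n}(T-\xi_p)\ge r\Big),\qquad R_n^\pm(T,r)=\sup_{F\in\mathscr F_p}P_F^\pm(T,r).$$

The conclusion of [13] is that $b_n^{-2}\log R_n^\pm(\hat\xi_{pn},r)\to-r^2/(2\sigma^2)$. For a fixed $F$, Fan [3] proved that $\log P_F^\pm(\hat\xi_{pn},r)=\log\bar\Phi(b_nr/\sigma)+O(\tau)$. Cramér's expansion identifies the worst case of this remainder (see Section 2):
$$\log R_n^\pm(\hat\xi_{pn},r)=\log\bar\Phi\Big(\frac{b_nr}\sigma\Big)+\frac{\tau r^3}{\sigma^2}\Big(\frac M2\pm\beta+o(1)\Big),\qquad \beta=\frac{q-p}{3\sigma^2}. \tag{1.2}$$

We ask which terms of order $\tau$ can replace the one in (1.2) when $\hat\xi_{pn}$ is replaced by an arbitrary estimator. As in [13], one estimator has to serve for both tails, all levels $r$ and all $F$. Condition (1.1) suits this question because, under it, skewness, curvature and the gain from averaging order statistics all enter at the same order $\tau$.

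Reiss [9] and Falk [2] showed that averages of order statistics can improve on the sample quantile for a fixed smooth $F$, at the scale of the central limit theorem. Ermakov [1] proved parametric minimax bounds with relative error $o(1)$ in zones contained in $b_n=o(n^{1/6})$. Puhalskii and Spokoiny [8] gave a general minimax theory for the leading exponent. Neither precision detects the term considered here. In parametric models, Fu [4] expanded large deviation rates to higher order, and Sievers [11] and Kester and Kallenberg [6] studied the optimal rate at a fixed error. To our knowledge, the attainable second-order terms have not been described for quantile estimation, and the change at $b_n=n^{1/6}$ found below is new.

We borrow two ideas. Reducing an error probability to a test between least favourable distributions goes back to Huber [5]. Our max–min construction is a form of Lepski's method [7] of reconciling estimators with different bandwidths.

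Section 2 characterizes the attainable terms on each side of $n^{1/6}$. Section 3 decides, for every speed, whether the sample quantile can be improved, and gives the minimax constant above $n^{1/6}$. Section 4 contains two examples.

## 2. $\mathscr F_p$-uniform second-order bounds for arbitrary estimators

A pair $(g_+,g_-)$ of continuous real functions on $(0,\infty)$ is called *attainable* if there are estimators $T_n$ such that, for both signs and every $r>0$,
$$R_n^\pm(T_n,r)\le R_n^\pm(\hat\xi_{pn},r)\exp\Big\{-\frac{\tau r}{\sigma^2}\big(g_\pm(r)+o(1)\big)\Big\}. \tag{2.1}$$
We call $g_\pm$ the *gains*. The estimators may depend on $p,M,\gamma$ and $b_n$, but not on $r$ or $F$. Put
$$\kappa=\frac1{48M\sigma^4}.$$

**Theorem 2.1.** (1) *If $b_n/n^{1/6}\to\infty$, then $(g_+,g_-)$ is attainable if and only if*
$$g_+(x)+g_-(y)\le\kappa(x+y)^2\quad\text{for all }x,y>0. \tag{2.2}$$

(2) *If $b_n/n^{1/6}\to0$, then $(g_+,g_-)$ is attainable if and only if there are $\lambda\ge0$ and $a\in\mathbb R$ such that*
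$$g_\pm(r)\le\kappa\big(2\lambda r-\lambda^2/2\big)\mp a\quad\text{for all }r>0. \tag{2.3}$$

*In both cases, an attainable pair can be attained so that (2.1) also holds with $P_F^\pm$ in place of $R_n^\pm$ on both sides, uniformly in $F\in\mathscr F_p$.*

*Remark 2.1.* The affine gains in (2.3) are attained by the local trimmed means
$$T(w,d)=\frac1{2m+1}\sum_{|i|\le m}X_{(l+i)},\qquad m=\lfloor nw\rfloor,\quad l=\lceil n(p+d)\rceil .$$
Thus, below $n^{1/6}$, every attainable bound is attained by a trimmed mean. Above $n^{1/6}$ new bounds appear: the pair $g_\pm(r)=\kappa r^2$ satisfies (2.2) but not (2.3).

The proof uses four lemmas. The first is a form of Cramér's theorem.

**Lemma 2.1** (see [10, Lemma 2.3]). *There are absolute constants $c,C>0$ with the following property. If $Z$ has mean $0$, variance $1$ and cumulants $|\Gamma_j|\le j!/\Delta^{j-2}$ for $j\ge3$, then for $1\le y\le c\Delta$,*
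$$\big|\log P(Z\ge y)-\log\bar\Phi(y)-\Gamma_3y^3/6\big|\le C\big(y^4/\Delta^2+y/\Delta\big).$$

In the next two lemmas, $\epsilon_0>0$ is small, and all constants depend only on $p,M,\gamma$. Let $\bar U$ be $T(w,d)$ computed from a uniform sample on $[0,1]$. Put
$$\Psi^\pm(\theta)=\log\bar\Phi(\sqrt n\,\theta/\sigma)\pm\beta n\theta^3/\sigma^2 .$$
Since $(\log\bar\Phi)'(y)=-y+O(1/y)$,
$$(\Psi^\pm)'(\theta)=-\frac{n\theta}{\sigma^2}\Big(1+O\Big(\theta+\frac1{n\theta^2}\Big)\Big). \tag{2.4}$$

**Lemma 2.2.** *For $0\le w\le\epsilon_0$, $|d|\le\epsilon_0$ and $n^{-1/2}\le\theta\le\epsilon_0$,*
$$\log P\big(\pm(\bar U-p-d)\ge\theta\big)=\Psi^\pm(\theta)-\frac{n\theta^2w}{6\sigma^4}+O\big(n\theta^2(w^2+|d|+\theta^2)+w+\theta\big).$$

*Proof.* Let $E_1,\dots,E_{n+1}$ be independent standard exponential variables. Then $\bar U$ has the law of $\sum c_jE_j/\sum E_j$, where $c_j$ is the proportion of the ranks $l-m,\dots,l+m$ that are at least $j$. The mean of the $c_j$ is $\bar c=l/(n+1)=p+d+O(1/n)$. With $u=p+d\pm\theta$, the event becomes
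$$\pm\sum(c_j-u)(E_j-1)\ge(n+1)|u-\bar c|.$$
Since $\sum c_j(1-c_j)=m/3+O(1)$, the left side has variance $(n+1)B^2$, where
$$B^2=\bar c(1-\bar c)-\frac{\sum c_j(1-c_j)}{n+1}+(u-\bar c)^2=\sigma^2-\frac w3+O(|d|+\theta^2).$$
Its third cumulant is
$$\pm2\sum(c_j-u)^3=\pm2n\big(\sigma^2(q-p)+O(w+|d|+\theta)\big).$$
As $|c_j-u|\le1$, Lemma 2.1 applies to the standardized sum with $\Delta=B\sqrt{n+1}$ and
$$y=\frac{\sqrt n\,\theta}{\sigma}\Big(1+\frac w{6\sigma^2}+O\Big(w^2+|d|+\theta^2+\frac1{n\theta}\Big)\Big).$$
Substitute these expressions and use $(\log\bar\Phi)'(y)=-y+O(1/y)$. □

For $F\in\mathscr F_p$ and $x=hr$, put $G(t)=F(\xi_p+t/f(\xi_p))$ and $t_F^\pm=|G(\pm x)-p|$. By (1.1), $|t_F^\pm-x|\le Mx^2/2$ for large $n$.

**Lemma 2.3.** *Let $x=hr\ge n^{-1/2}$, $w\ge0$, $\rho=w+x\le\epsilon_0$ and $|d|\le\rho$. For every $F\in\mathscr F_p$,*
$$P_F^\pm(T(w,d),r)\le P\Big(\pm(\bar U-p)\ge t_F^\pm-\frac{Mw^2}6-C\rho^{7/3}\Big)+e^{-cnx^{5/3}} .$$

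*Proof.* Let $Q=G^{-1}$ and represent $f(\xi_p)(X_{(j)}-\xi_p)$ as $Q(U_{(j)})$, with uniform order statistics $U_{(j)}$. Consider the event
$$|U_{(l)}-p|\le\rho^{1/3},\qquad |U_{(l+i)}-U_{(l)}-i/n|\le\rho^{4/3}\quad(|i|\le m).$$
The variable $|U_{(l+i)}-U_{(l)}|$ has the law of $U_{(|i|)}$. Bernstein's inequality for binomial variables therefore bounds the probability of the complement by $Cn\exp(-cn\rho^{5/3})$. The factor $Cn$ can be absorbed because $nx^{5/3}\ge n^{1/6}$.

On this event, the empirical variance of the $U_{(l+i)}$ is at most $w^2/3+C\rho^{7/3}$. These points and $G(\pm x)$ lie within $2\rho^{1/3}$ of $p$. On that interval $Q'\ge1-C\rho^{1/3}$, and $Q'$ has Lipschitz constant at most $M(1+C\rho^{1/3})$. Taylor's formula at $\bar U$ gives
$$\big|f(\xi_p)(T(w,d)-\xi_p)-Q(\bar U)\big|\le Mw^2/6+C\rho^{7/3}.$$
Since $Q(p\pm t_F^\pm)=\pm x$, the lower bound on $Q'$ completes the proof. □

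For $r$ in a compact subset of $(0,\infty)$, the last term in Lemma 2.3 is $O(n^{-A}e^{-Ab_n^2})$ for every $A$. It is negligible in all uses below, since $\tau\ge n^{-1/2}$ eventually.

We have $P_F^\pm(\hat\xi_{pn},r)=P(\pm(U_{(k)}-p)\ge t_F^\pm)$, so Lemma 2.2 gives
$$\log P_F^\pm(\hat\xi_{pn},r)=\Psi^\pm(t_F^\pm)+O(nx^4+x)=\Psi^\pm(t_F^\pm)+o(\tau). \tag{2.5}$$
For small $x$, the value $t_F^\pm=x-Mx^2/2$ occurs in $\mathscr F_p$. Indeed, take the density $\max(1-M|t|,1/2)$, cut off so that it has mass $p$ to the left of $0$ and $q$ to the right. Together with (2.4), this proves (1.2).

We next prepare the lower bounds. Let $P_0$ be the law of a uniform sample on $[-p,q]$, and define
$$N=\#\{i:X_i\le0\},\qquad s=\frac{h(N-k)}{\sigma^2},\qquad \mathsf m=\frac{h}{\sigma^2P_0(N=k)}\,P_0 .$$
Ratios of consecutive binomial probabilities show that
$$\sup_j\frac{P_0(N=k+j)}{P_0(N=k)}\le1+o(1),\qquad \frac{P_0(N=k+j)}{P_0(N=k)}=e^{O((1+j^2)/n)}\quad\text{for }j=o(n). \tag{2.6}$$
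Thus, under $\mathsf m$, the variable $s$ lives on a lattice of mesh $h/\sigma^2$. Each atom has mass at most $(1+o(1))h/\sigma^2$, with asymptotic equality for bounded $s$.

Call a function on $[-p,q]$ *centred* if its integrals over $[-p,0]$ and $(0,q]$ vanish. Given $N$, the sample consists, up to order, of $N$ and $n-N$ independent uniform points in these intervals. Let $\eta=hv(\cdot/h)+O(h^2)$ be centred, where $v$ is bounded and compactly supported. Then $\int\eta^2=h^3(\|v\|_2^2+o(1))$, and $\Lambda=\prod_i(1+\eta(X_i))$ satisfies
$$E_0[\Lambda\mid N]=1,\qquad E_0[\Lambda^a\mid N]\le e^{C_a\tau}\quad\text{for each }a\in\mathbb R. \tag{2.7}$$

For $z\ne0$, let $V_z$ be the set of compactly supported functions $v$ for which
$$\psi=v+\frac zp1_{(-\infty,0]}-\frac zq1_{(0,\infty)}$$
is $M$-Lipschitz. Such a $v$ jumps by $z/\sigma^2$ at $0$; its value at $0$ is immaterial. With $I_z$ the interval between $0$ and $-z$, put
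$$e(v)=\int_{I_z}|t|\big(M+\operatorname{sgn}(z)v'(t)\big)\,dt\in[0,Mz^2].$$
Finally, let $\phi=1\{T_n\ge0\}$ and $\phi_0=1\{\hat\xi_{pn}>0\}=1\{s<0\}$.

**Lemma 2.4.** *Let $v\in V_z$, and let $\pm$ be the sign of $z$. There are $z_n\to z$ and centred functions $\eta_v=hv(\cdot/h)+O(h^2)$ with the following property. Put*
$$\Lambda_v=\prod_i(1+\eta_v(X_i)),\qquad L_v=e^{z_ns}\Lambda_v,\qquad 
\mathcal E_v(\phi)=\begin{cases}\int\phi L_v\,d\mathsf m,&z>0,\\ \int(1-\phi)L_v\,d\mathsf m,&z<0.\end{cases}$$
*Then $\mathcal E_v(\phi_0)\to1/|z|$. If (2.1) holds for this sign at $r=|z|$, then*
$$\mathcal E_v(\phi)\le\mathcal E_v(\phi_0)\exp\Big\{-\frac{\tau|z|}{\sigma^2}\big(g_\pm(|z|)-e(v)+o(1)\big)\Big\}. \tag{2.8}$$

*Proof.* Fix $\gamma'\in(\gamma,\min(p,q))$ and put $\psi_n=(1-2h\|\psi\|_\infty)\psi$. Choose $\xi=-hz+O(h^2)$ such that $\xi(1+h\psi_n(\xi/h))=-hz$. On $[-p,q]$ define
$$f(t)=1+h\psi_n(t/h)+\alpha_-1_{[-p,-\gamma']}(t)+\alpha_+1_{[\gamma',q]}(t),$$
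where $\alpha_\pm$ are chosen to give mass $p$ to the left of $\xi$ and mass $q$ to the right. Integration shows that $\alpha_\pm=O(h^2)$. Since $1-2h\|\psi\|_\infty\le f(\xi)^2$, the corresponding $F$ belongs to $\mathscr F_p$ for large $n$, and $\xi_p=\xi$.

We have $f(\xi)\xi=-hz$. Hence $P_F^\pm(T,|z|)=P_F(\pm T\ge0)$, and
$$F(0)-p=hz+h^2\int_{I_z}|t|v'(t)\,dt+O(h^3).$$
In other words, $t_F^\pm=h|z|-Mh^2z^2/2+h^2e(v)+O(h^3)$. By (2.4) and (2.5),
$$P_F^\pm(\hat\xi_{pn},|z|)=R_n^\pm(\hat\xi_{pn},|z|)\exp\{-\tau|z|(e(v)+o(1))/\sigma^2\}. \tag{2.9}$$

Let $1+\eta_v$ equal $pf/F(0)$ on $[-p,0]$ and $qf/(1-F(0))$ on $(0,q]$. Then $\eta_v$ has the stated form. The likelihood ratio $dP_F/dP_0$ is a constant multiple of $L_v$, with
$$z_n=\frac{\sigma^2}h\log\frac{qF(0)}{p(1-F(0))}\to z .$$
So (2.1) and (2.9) give (2.8). By (2.6) and (2.7), $\mathcal E_v(\phi_0)\to\int_0^\infty e^{-|z|s}ds=1/|z|$. □

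*Proof of Theorem 2.1.* **Step 1: sufficiency.** Take $w=\lambda h/(4M\sigma^2)$ and $d=ah^2$. Apply Lemma 2.3, and then Lemma 2.2 with
$$\theta=t_F^\pm\mp d-Mw^2/6-C\rho^{7/3}.$$
Comparing with (2.5) by means of (2.4), we obtain
$$\begin{aligned}
\log\frac{P_F^\pm(T(w,d),r)}{P_F^\pm(\hat\xi_{pn},r)}
&\le\frac{nhr}{\sigma^2}\Big(\pm d+\frac{Mw^2}6\Big)-\frac{nh^2r^2w}{6\sigma^4}+o(\tau)\\
&=-\frac{\tau r}{\sigma^2}\Big(\kappa\big(2\lambda r-\lambda^2/2\big)\mp a+o(1)\Big).
\end{aligned} \tag{2.10}$$
This holds at every speed, uniformly in $F$ and locally uniformly in $r$. It proves sufficiency in (2).

Now suppose that $\tau\to\infty$ and (2.2) holds. Given $x,y>0$, take $\lambda=x+y$. The upper gain at $x$ and the lower gain at $y$ in (2.10) add up to $\kappa(x+y)^2$. We can therefore choose $a$ so that they are at least $g_+(x)$ and $g_-(y)$, respectively. Denote this trimmed mean by $T_{xy}$.

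For an integer $L$, choose a finite set $A\subset[1/L,L]$ so fine that each $r\in[1/L,L]$ has a point $x\in A$ with
$$|g_\pm(r)-g_\pm(x)|+4\kappa L|r-x|\le1/L.$$
Put $T_A=\max_{y\in A}\min_{x\in A}T_{xy}$. For each $x_0,y_0\in A$,
$$\{T_A\ge t\}\subset\bigcup_{y\in A}\{T_{x_0y}\ge t\},\qquad \{T_A\le t\}\subset\bigcup_{x\in A}\{T_{xy_0}\le t\}. \tag{2.11}$$
Since $\log|A|=o(\tau)$, the estimator $T_A$ has gains at least $g_\pm-2/L$ on $[1/L,L]$, for all $F$ and all large $n$. Letting $L\to\infty$ sufficiently slowly proves sufficiency in (1).

**Step 2: least favourable functions.** Let $\mu,\nu$ be finitely supported probability measures on $(0,\infty)$, with means $\bar x,\bar y$. Put
$$S=\bar x+\bar y,\qquad \ell=\frac S{4M\sigma^2},\qquad \omega(t)=2M\operatorname{sgn}(t)(\ell-|t|)_+ .$$
Then $\omega$ jumps by $S/\sigma^2$ at $0$, and
$$\frac{\sigma^2\|\omega\|_2^2}{2S}=\frac{M\ell^2}3=\kappa S^2 . \tag{2.12}$$

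Let $K>\ell$ exceed all support points of $\mu$ and $\nu$. Choose a compactly supported, piecewise linear function $u$ whose only jump is $(\bar x-\bar y)/(2\sigma^2)$, at $0$. Let its slope be $0$ for $0<|t|<\ell$, be $M\operatorname{sgn}t$ for $\ell<|t|<K$, and have modulus at most $M/2$ for $|t|>K$. Let $\chi$ vanish on $(-\infty,0]$, equal $\sigma^{-2}$ on $(0,K]$, and then decrease to $0$ with slope $-M/(2K)$. For $x$ and $y$ in the two supports, set
$$v_x^+=u+\frac\omega2+(x-\bar x)\chi,\qquad v_y^-=u-\frac\omega2-(y-\bar y)\chi .$$
Then $v_x^+\in V_x$ has slope $-M$ on $(-K,0)$, and $v_y^-\in V_{-y}$ has slope $M$ on $(0,K)$. Hence
$$e(v_x^+)=e(v_y^-)=0,\qquad \int v_x^+\,d\mu(x)-\int v_y^-\,d\nu(y)=\omega .$$

**Step 3: necessity when $\tau\to\infty$.** Take $\mu=\delta_x$ and $\nu=\delta_y$. Write $\eta_\pm,\Lambda_\pm,\mathcal E_\pm$ for the objects belonging to $v_x^+$ and $v_y^-$. Put
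$$\eta_*=(y\eta_++x\eta_-)/S,\qquad \Lambda_*=\prod_i(1+\eta_*(X_i)).$$
Fix $a\in\mathbb R$. By (2.6) and (2.7), the measure $\Lambda_*1\{|s-a\tau|\le1\}\,\mathsf m$ has total mass $e^{o(\tau)}$. Normalize it to a probability $P_*$.

Under $P_*$ we have $N/n=p+O(h^2)$. Given $N$, the variables $\log(\Lambda_+/\Lambda_*)$ and $\log(\Lambda_-/\Lambda_*)$ are sums of independent terms. They have variances $O(\tau)$ and respective means
$$-\frac{\tau x^2\|\omega\|_2^2}{2S^2}+o(\tau),\qquad-\frac{\tau y^2\|\omega\|_2^2}{2S^2}+o(\tau).$$
If $P_*(\phi=1)\ge1/2$, Chebyshev's inequality gives
$$\log\mathcal E_+(\phi)\ge\tau\Big(xa-\frac{x^2\|\omega\|_2^2}{2S^2}+o(1)\Big).$$
Otherwise the same bound holds for $\mathcal E_-(\phi)$, with $-y$ in place of $x$. One of these cases occurs infinitely often. By (2.8),
$$\frac{g_+(x)}{\sigma^2}\le-a+\frac{x\|\omega\|_2^2}{2S^2}\qquad\text{or}\qquad\frac{g_-(y)}{\sigma^2}\le a+\frac{y\|\omega\|_2^2}{2S^2}.$$
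If (2.2) failed, then by (2.12) some $a$ would violate both inequalities. This proves (1).

**Step 4: necessity when $\tau\to0$.** For general $\mu,\nu$, put
$$D=\phi-\phi_0,\qquad Y=\int L_{v_x^+}\,d\mu(x)-\int L_{v_y^-}\,d\nu(y).$$
Note that $0\le D\le1$ on $\{s\ge0\}$ and $-1\le D\le0$ on $\{s<0\}$. Expanding the exponential in (2.8) and averaging gives
$$\frac\tau{\sigma^2}\Big(\int g_+d\mu+\int g_-d\nu+o(1)\Big)\le-\int DY\,d\mathsf m\le\int_{s\ge0}Y_-\,d\mathsf m+\int_{s<0}Y_+\,d\mathsf m, \tag{2.13}$$
where $Y_\pm$ are the positive and negative parts of $Y$.

Let $\bar\Lambda_+=\int\Lambda_{v_x^+}d\mu$, $\bar\Lambda_-=\int\Lambda_{v_y^-}d\nu$ and $Z=\bar\Lambda_+-\bar\Lambda_-$. Given $N$, each $\log\Lambda_v$ is a sum of independent terms of size $O(h)=o(\sqrt\tau)$, with total mean and variance $O(\tau)$. Rosenthal's inequality bounds its eighth moment by $C\tau^4$. From $|\Lambda_v-1|\le|\log\Lambda_v|(1+\Lambda_v)$ and (2.7), we get
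$$E_0[(\Lambda_v-1)^4\mid N]\le C\tau^2$$
uniformly in $N$. The same bound follows for $E_0[Z^4\mid N]$.

Write $s=t\sqrt\tau$. For bounded $t$ we have, conditionally on $N$,
$$\tau^{-1/2}(\Lambda_v-1)=\tau^{-1/2}\sum_i\eta_v(X_i)+o_P(1).$$
By Lindeberg's theorem, $Y/\sqrt\tau$ is asymptotically distributed as $St+\|\omega\|_2W$, where $W$ is standard normal. The fourth moment bound gives convergence of the means of its positive and negative parts.

To dominate these means, choose $\epsilon>0$ below all support points. For $s>0$ and large $n$ we have $Y\ge Z+\epsilon s\bar\Lambda_+$, and so
$$Y_-\le|Z|\,1\{|Z|>\epsilon s\bar\Lambda_+\}\le\min\Big(|Z|,\frac{|Z|^3}{(\epsilon s\bar\Lambda_+)^2}\Big).$$
Hölder's inequality and (2.7) yield $E_0[Y_-\mid N]\le C\sqrt\tau\min(1,t^{-2})$ for $s\ge0$. The case $s<0$ is symmetric. The mesh of $t$ tends to zero, so by (2.6) and dominated convergence the right side of (2.13) is
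$$2\tau\int_0^\infty E\big(St+\|\omega\|_2W\big)_-\,dt+o(\tau)=\frac{\tau\|\omega\|_2^2}{2S}+o(\tau).$$
With (2.12), this proves
$$\int g_+\,d\mu+\int g_-\,d\nu\le\kappa(\bar x+\bar y)^2 .$$

The convex hull of the points $(x,y,g_+(x)+g_-(y))$ is therefore disjoint from the open convex set $\{(x,y,t)\in\mathbb R^3:t>\kappa(x+y)_+^2\}$. A separating plane cannot be vertical, since the latter set projects onto $\mathbb R^2$. Every affine minorant of $\kappa(x+y)_+^2$ on $\mathbb R^2$ lies below $2\kappa\lambda(x+y)-\kappa\lambda^2$ for some $\lambda\ge0$. Hence
$$\sup_{x>0}\{g_+(x)-2\kappa\lambda x\}+\sup_{y>0}\{g_-(y)-2\kappa\lambda y\}\le-\kappa\lambda^2,$$
which is (2.3) for a suitable $a$. □

Steps 3 and 4 apply unchanged along subsequences. Step 3 uses (2.1) only at the two levels $x$ and $y$.

## 3. $\mathscr F_p$-uniform admissibility of the sample quantile

We call the sample quantile *second-order admissible* at speed $\{b_n\}$ if the only attainable pair with $g_+\ge0$ and $g_-\ge0$ is $(0,0)$.

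For a small constant $\delta=\delta(p,M,\gamma)>0$, put
$$w_i=in^{-1/3}\quad(0\le i\le\delta n^{1/3}),\qquad \pi(w)=Mw^2/6+w^{9/4},$$
and define
$$T_n^*=\max_j\min_i\,T\big(w_i+w_j,\ \pi(w_i)-\pi(w_j)\big).$$
This estimator is location and scale equivariant, and it does not depend on $b_n$.

**Theorem 3.1.** (1) *If $\liminf b_n/n^{1/6}<\infty$, the sample quantile is second-order admissible.*

(2) *If $\delta$ is small enough, then for every speed with $b_n/n^{1/6}\to\infty$ and every $r>0$,*
$$\sup_{F\in\mathscr F_p}\frac{P_F^\pm(T_n^*,r)}{P_F^\pm(\hat\xi_{pn},r)}\le\exp\Big\{-\frac{(1+o(1))\,r^3}{48Mp^3q^3}\cdot\frac{b_n^3}{\sqrt n}\Big\}. \tag{3.1}$$
*Thus $T_n^*$ attains $g_\pm(r)=\kappa r^2$. At these speeds, every nonnegative attainable pair satisfies $g_\pm(r)\le\kappa r^2$.*

*Remark 3.1.* Part (1) includes the critical speeds $b_n\asymp n^{1/6}$. It concerns all levels $r>0$ together. At one prescribed level, (2.10) improves on the sample quantile at every speed.

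**Corollary 3.1.** *Let $b_n/n^{1/6}\to\infty$ and put*
$$R_n(T,r)=\sup_{F\in\mathscr F_p}P_F\big(\sqrt nf(\xi_p)|T-\xi_p|\ge b_nr\big).$$
*Then*
$$\log\inf_TR_n(T,1)=\log\bar\Phi(b_n/\sigma)+\frac\tau{\sigma^2}\Big(\frac M2-2\kappa+o(1)\Big). \tag{3.2}$$
*The least constant $A$ for which one sequence of estimators satisfies*
$$\log R_n(T_n,r)\le\log\bar\Phi(b_nr/\sigma)+\frac{\tau r^3}{\sigma^2}(A+o(1))\quad\text{for all }r>0 \tag{3.3}$$
*is $M/2+|\beta|-\kappa$, and it is attained by $T_n^*$.*

The constant of the sample quantile is $M/2+|\beta|$. So knowing the level removes the skewness term and exactly doubles the gain $\kappa$.

*Proof of Theorem 3.1.* (1) Suppose that $T_n$ attains a nonnegative pair. Pass to a subsequence on which $\tau\to\tau_\infty<\infty$. If $\tau_\infty=0$, then (2.3) holds. Letting $r\to0$ in its two inequalities gives $\lambda=a=0$, and hence $g_\pm=0$.

Let $\tau_\infty>0$. Keep the notation $D=\phi-\phi_0$, and put
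$$\|Y\|_*=\max_j E_0\big[|Y|^2\mid N=j\big]^{1/2}.$$
We first show that, for all large $n$ and every random variable $Y$,
$$\int|D|e^{|s|}|Y|\,d\mathsf m\le C\|Y\|_* . \tag{3.4}$$
Fix $v\in V_8$, so that $z_n\ge7$ eventually. On $\{s\ge0\}$,
$$|D|e^s|Y|\le(\phi L_v)^{1/4}\,(e^{-s}\Lambda_v^{-1})^{1/4}\,(e^{-s}|Y|^2)^{1/2}.$$
Apply Hölder's inequality. The integral of $\phi L_v$ is bounded by (2.8). The other two integrals are at most $C$ and $C\|Y\|_*^2$, by (2.6) and (2.7). On $\{s<0\}$, use $v\in V_{-8}$ in the same way. This proves (3.4).

For a bounded, compactly supported $v$, centre $hv(\cdot/h)$ by subtracting its mean on each of $[-p,0]$ and $(0,q]$. Call the result $\tilde\eta_v$, and set
$$\tilde\Lambda_v=\prod_i(1+\tilde\eta_v(X_i)),\qquad H_n(v)=\int D\tilde\Lambda_v\,d\mathsf m .$$
Products $\Lambda_1,\Lambda_2$ formed from centred functions $\eta_1,\eta_2$ satisfy
$$E_0[\Lambda_1\Lambda_2\mid N]=\Big(1+\frac1p\int_{-p}^0\eta_1\eta_2\Big)^N\Big(1+\frac1q\int_0^q\eta_1\eta_2\Big)^{n-N}.$$
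It follows that $\|\tilde\Lambda_{\zeta v}\|_*\le\exp(C|\zeta|^2\|v\|_2^2)$ for $\zeta\in\mathbb C$. By the mean value theorem, it also follows that
$$\|\Lambda_1-\Lambda_2\|_*^2\le C\sqrt n\,\|\eta_1-\eta_2\|_2$$
whenever $\sqrt n\|\eta_1\|_2$ and $\sqrt n\|\eta_2\|_2$ are bounded. Since $\sqrt nh^2\to0$, we obtain
$$\|\Lambda_v-\tilde\Lambda_v\|_*\to0\quad(v\in V_z),\qquad |H_n(v_1)-H_n(v_2)|\le C\|v_1-v_2\|_2^{1/2}. \tag{3.5}$$
The second bound uses (3.4) and is uniform on bounded subsets of $L^2$.

Let $v$ be compactly supported and $M/2$-Lipschitz on $\mathbb R$. For small $z\ne0$, the function
$$v_z(t)=v(t)+z\sigma^{-2}(1-t)1_{(0,1]}(t)$$
belongs to $V_z$. Since $g_\pm\ge0$ and $e(v_z)\le Mz^2$, (2.8) gives
$$\limsup_n\ \operatorname{sgn}(z)\int DL_{v_z}\,d\mathsf m\le\frac{\exp(\tau_\infty M|z|^3/\sigma^2)-1}{|z|}.$$
We have $|e^{z_ns}-1|\le C|z|e^{|s|}$. By (3.4) and (3.5), the integral on the left differs from $H_n(v)$ by at most $C|z|^{1/2}+o(1)$. Letting $z\to0$ from each side shows that $H_n(v)\to0$.

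Now let $v$ be any compactly supported Lipschitz function. The polynomials $\zeta\mapsto H_n(\zeta v)$ are locally uniformly bounded on $\mathbb C$ by (3.4), and they tend to zero on a real interval. Vitali's theorem gives $H_n(v)\to0$. By (3.5) and density in $L^2$, this extends to every bounded, compactly supported $v$, including those with a jump.

Finally, fix $z\ne0$ and take $v\in V_z$ with $e(v)=0$, as in Step 2 above. Since $sD\ge0$, we have $\operatorname{sgn}(z)D(e^{z_ns}-1)\ge0$. Therefore
$$\mathcal E_v(\phi)-\mathcal E_v(\phi_0)\ge\operatorname{sgn}(z)\int D\Lambda_v\,d\mathsf m=\operatorname{sgn}(z)H_n(v)+o(1)\to0 .$$
Comparison with (2.8) gives $g_\pm(|z|)\le0$. This proves (1).

(2) Put $x=hr$. Since $hn^{1/3}\to\infty$, we can choose $i$ with $u:=w_i\sim x/(4M\sigma^2)$. As in (2.11),
$$P_F^+(T_n^*,r)\le\sum_jP_F^+\big(T(u+w_j,\pi(u)-\pi(w_j)),r\big).$$
Fix $j$, and write $w=u+w_j$ and $d=\pi(u)-\pi(w_j)$. Then $x=O(w)$ and $|d|=O(w^2)$. Here and below, the implied constants depend only on $p,M,\gamma$, and each $o(1)$ is uniform in $j$ and $F$.

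For small $\delta$ and large $n$, Lemma 2.3 applies. Its threshold for $\bar U-p-d$ is
$$t_F^+-d-\frac{Mw^2}6-C\rho^{7/3}=t_F^+-\frac{Muw}3+\big(w_j^{9/4}-u^{9/4}-C\rho^{7/3}\big).$$
Since $\rho^{7/3}\le C(w_j^{7/3}+x^{7/3})$ and $w_j\le\delta$, the bracket is at least $-C_1x^{9/4}$ when $\delta$ is small. We may thus lower the threshold to
$$\theta=t_F^+-\frac{Muw}3-C_1x^{9/4}=t_F^+-\frac{xw}{12\sigma^2}(1+o(1))=x(1+O(w)).$$
Lemma 2.2, (2.4) and (2.5) now give
$$\begin{aligned}
\log\frac{P(\bar U-p-d\ge\theta)}{P_F^+(\hat\xi_{pn},r)}
&=\frac{nx^2w}{\sigma^4}\Big(\frac1{12}-\frac16+O(w)+o(1)\Big)\\
&\le-\frac{nx^2}{12\sigma^4}\Big((1-o(1))u+\frac{w_j}2\Big).
\end{aligned}$$
The last step uses $w^2\le2u^2+2\delta w_j$ and the smallness of $\delta$.

Because $nx^2w_j=jr^2\tau^{2/3}$, the factors involving $w_j$ sum to $1+o(1)$. Also,
$$\frac{nx^2u}{12\sigma^4}\sim\frac{\tau r^3}{48M\sigma^6}.$$
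The exceptional terms from Lemma 2.3 remain negligible after summation. This proves (3.1) for the upper tail. For the lower tail, fix $j$ with $w_j=u$ and sum over $i$. The sign of $d$ is reversed, so the calculation is identical.

If $g_\pm\ge0$ is attainable, (2.2) gives $g_+(x)\le\kappa(x+y)^2$ for all $y>0$. Let $y\to0$, and argue in the same way for $g_-$. □

*Proof of Corollary 3.1.* We have
$$\max(R_n^+,R_n^-)\le R_n\le2\max(R_n^+,R_n^-),$$
and $\log2=o(\tau)$. The upper bound in (3.2) follows from (1.2) and (2.10), with $\lambda=2$ and $a=-\beta$. The bound for $T_n^*$ follows from (1.2) and (3.1).

Conversely, the inequality in (3.3) at a level $r$ implies (2.1) at that level, with
$$g_\pm(r)=(M/2\pm\beta-A)r^2.$$
If it holds at $r=1$ along a subsequence, Step 3 with $x=y=1$ gives $M-2A\le4\kappa$. This proves (3.2). If it holds for all $r$, let $x\to0$ or $y\to0$ in (2.2) to obtain $M/2+|\beta|-A\le\kappa$. □

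## 4. Further discussions

**Example 4.1.** The two families treated in [13] fit condition (1.1) with no restriction on their scale. If $\gamma<q\log(1/q)$, every exponential law belongs to $\mathscr F_p$ with $M=e^{\gamma/q}/q$. For $p=1/2$, every normal law belongs to $\mathscr F_p$ with $M=2\pi\gamma$. Thus, when $b_n/n^{1/6}\to\infty$, the ratio of each tail of $T_n^*$ to that of the sample quantile tends to zero uniformly over either family.

**Example 4.2.** Let $p=1/2$ and $M=2$, so that $\beta=0$ and $\kappa=1/6$. Suppose that $b_n/n^{1/6}\to\infty$. The coefficient of $b_n^3/\sqrt n$ in the logarithm of the two-sided uniform tail at $r=1$ is $4$ for the sample median. It is at most $10/3$ for $T_n^*$, and its minimax value is $8/3$.

This class contains the Laplace densities $e^{-2|x-\theta|}$. Two of them with centres $2h$ apart have Hellinger affinity $(1+2h)e^{-2h}$, and
$$n\log\big((1+2h)e^{-2h}\big)=-2b_n^2+\tfrac83\tau+o(\tau),$$
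in agreement with (3.2). The sample median is a maximum likelihood estimator in this family. Nevertheless, by (3.1), the tails of $T_n^*$ there are at most $\exp\{-(2/3+o(1))r^3\tau\}$ times those of the median, for every $r>0$.

Two questions are not settled here. For $b_n\asymp n^{1/6}$, the pairs (2.3) are attainable and no nonzero nonnegative pair is, but we have not described the whole attainable set. Also, $T_n^*$ uses the constants $M$ and $\gamma$. Multiscale combinations of order statistics can adapt to an unknown shape at the level of rates in location estimation [12], but we do not know the exact second-order cost of an unknown $M$.

## References

[1] M. Ermakov, *The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities*, Electron. J. Stat. **6** (2012), 2150–2184.

[2] M. Falk, *Relative deficiency of kernel type estimators of quantiles*, Ann. Statist. **12** (1984), 261–268.

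[3] X. Fan, *Sharp moderate and large deviations for sample quantiles*, arXiv:2306.15980.

[4] J. C. Fu, *Large sample point estimation: a large deviation theory approach*, Ann. Statist. **10** (1982), 762–771.

[5] P. J. Huber, *Robust confidence limits*, Z. Wahrsch. Verw. Gebiete **10** (1968), 269–278.

[6] A. D. M. Kester and W. C. M. Kallenberg, *Large deviations of estimators*, Ann. Statist. **14** (1986), 648–664.

[7] O. V. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990), 454–466.

[8] A. Puhalskii and V. Spokoiny, *On large-deviation efficiency in statistical inference*, Bernoulli **4** (1998), 203–272.

[9] R.-D. Reiss, *Estimation of quantiles in certain nonparametric models*, Ann. Statist. **8** (1980), 87–105.

[10] L. Saulis and V. A. Statulevičius, *Limit Theorems for Large Deviations*, Kluwer, Dordrecht, 1991.

[11] G. L. Sievers, *Estimates of location: a large deviation comparison*, Ann. Statist. **6** (1978), 610–618.

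[12] Q. Wang and C. Gao, *Instance-optimal adaptive location estimation via multiscale mid-summaries*, arXiv:2609.20749.

[13] S. F. Xu and Y. Miao, *Uniform moderate deviation of sample quantiles and order statistics*, Bull. Korean Math. Soc. **51** (2014), no. 5, 1399–1409.
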